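# A variational proof of the minimax rate for effective conductivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A periodic scalar conductivity with known mean is observed through $n$ independent points drawn with density proportional to it. The conductivity has fixed positive upper and lower bounds and lies in a known Hölder ball of order $s>0$. Schubr proved that every nonzero symmetric contrast of the effective tensor has minimax root mean squared error of order $n^{-\min(1/2,\,4s/(4s+d))}$, that efficient estimation is possible for $s>d/4$, and that no estimator has a uniform centered Gaussian limit with bounded scale at $s=d/4$. We give a simpler proof of the whole theorem. One estimator, a sampled cell energy, serves for every $s$, and its risk follows from an exact error identity. The lower bounds use Laplacians of bump functions, on which the quadratic part of the contrast is local.

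## 1 Cell energy and the estimation theorem

The effective conductivity of a periodic medium is the least energy of a gradient field with prescribed average. When locations are sampled in proportion to the local conductivity, the energy of a trial field is an expectation under the sampling law. We estimate the effective tensor by constructing trial fields from part of the sample and averaging their energy over the rest.

Fix $s>0$, $0<m<1<M$ and $B>\|1\|_{C^s}$. Let $\mathcal F_s$ be the set of probability densities on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $m\le f\le M$ and $\|f\|_{C^s}\le B$. The norm is the Hölder norm, which for integer $s$ bounds the classical derivatives up to order $s$. We observe independent points $X_1,\dots,X_n$ with density $f\in\mathcal F_s$. The effective tensor $K_f$ is given by

$$e^\top K_fe=\min_{\phi\in H^1(\mathbb T^d)}\int f|e+\nabla\phi|^2. \tag{1}$$

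The minimizing field $q_{f,e}=e+\nabla\chi_{f,e}$ is linear in $e$ and satisfies $\operatorname{div}(fq_{f,e})=0$. For a real symmetric matrix $C$ put

$$T_C(f)=\operatorname{tr}(CK_f),\qquad \psi_{f,C}=\sum_{i,j}C_{ij}\,q_{f,e_i}\cdot q_{f,e_j}-T_C(f).$$

**Theorem 1** (Schubr [12, Theorem 1]). *Let $C\ne0$.*

*(a) For every $s>0$,*

$$\inf_{\widehat T}\sup_{f\in\mathcal F_s}\big(\mathbb E_f|\widehat T-T_C(f)|^2\big)^{1/2}\asymp n^{-\min(1/2,\,4s/(4s+d))}.$$

*(b) For $s>d/4$ there are estimators $\widehat T_n$ with*

$$\sup_{f\in\mathcal F_s}\mathbb E_f\Big|\widehat T_n-T_C(f)-\frac1n\sum_{i=1}^n\psi_{f,C}(X_i)\Big|^2=o(1/n).$$

*The function $\psi_{f,C}$ is the canonical gradient when $f$ is interior to the class. Whenever $\operatorname{Var}_f\psi_{f,C}>0$, the error $\sqrt n(\widehat T_n-T_C(f))$ is asymptotically centered normal with that variance.*

*(c) Let $s=d/4$, $r>0$ and $M_0<\infty$. There are no estimators $\widehat T_n$ and scales $\sigma_n\in(0,M_0]$ such that, for each real $t$,*

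$$\mathbb P_f\big(\sqrt n(\widehat T_n-T_C(f))/\sigma_n\le t\big)\to\Phi(t)$$

*uniformly over $f\in\mathcal F_s$ with $\|f-1\|_\infty<r$. The scales may depend on the data and on $f$.*

The threshold $d/4$ is familiar from integral functionals of a density [2, 3]. Below it, the established method expands the functional to third order around a pilot and estimates each multilinear term [6]; see [11] for higher-order corrections in general. Schubr [12] follows this method. So do Chaubet and Divol [4], who treat eigenvalues of weighted Laplacians and give general Hölder and Hilbert–Schmidt conditions on the multilinear terms.

Our upper bound linearizes the minimizing field once and then uses the stationarity of (1). Compared with [12], it needs no cubic resolvent expansion, $W^{1,3}$ or $W^{1,4}$ estimates, mixed-resolution kernels or square-function bounds. It also has one construction for both sides of $d/4$. In exchange we need a supremum-norm pilot and a Fourier tail bound for the field, each proved in a paragraph. The lower bound dispenses with the rotated oscillating profiles of [12] and their Fourier analysis. The outside tools are the Schauder estimate, which [12] also uses, and Bernstein's inequality.

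Multiplying two independent undersmoothed estimates is the double cross-fitting of Newey and Robins [10]; see also [7]. The identification of the canonical gradient, the projection of the pilot into the class, and the probability comparison proving (c) follow [12]. The testing theorems of that paper are separate results and are not considered here.

## 2 Energy identities and Fourier tails of the corrector

Diagonalizing $C$ writes $T_C$ and $\psi_{f,C}$ as the same finite linear combination of the cases $C=ee^\top$ with $|e|=1$. It therefore suffices to prove the upper bounds and the derivative formula for one unit vector $e$. We write

$$q_f=q_{f,e},\qquad T(f)=\int f|q_f|^2,\qquad \psi_f=|q_f|^2-T(f).$$

Implicit constants depend only on $d,s,m,M,B,C$ and on fixed auxiliary functions.

Let $\mathcal G\subset L^2(\mathbb T^d;\mathbb R^d)$ be the closed subspace of gradients. Since $fq_f$ is orthogonal to $\mathcal G$,

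$$\int f\,(q_f+g)\cdot(q_f+g')=T(f)+\int f\,g\cdot g'\qquad(g,g'\in\mathcal G). \tag{2}$$

For $p\in\mathcal F_s$ and a field $F\in L^2$, let $\Gamma_pF$ be the unique $g\in\mathcal G$ with $\operatorname{div}(pg+F)=0$. With $\alpha=\min(s,1)/2$ we have

$$\|\Gamma_pF\|_2\le m^{-1}\|F\|_2,\qquad \|\Gamma_pF\|_{C^\alpha}\lesssim\|F\|_{C^\alpha}. \tag{3}$$

The first bound comes from testing the equation against $g$. The second is the interior Schauder estimate [5, §5.4], applied to the periodic extension on a fixed large ball. That estimate concerns a weak solution of $\operatorname{div}(p\nabla u+F)=0$ in a ball, with $p\ge m$ and $p,F\in C^\alpha$. It bounds $\|\nabla u\|_{C^\alpha}$ on the concentric half ball by $c(\|\nabla u\|_2+\|F\|_{C^\alpha})$, where $c$ depends only on $d,\alpha,m$, the radius and a bound for $\|p\|_{C^\alpha}$. In particular, the fields $q_p=e+\Gamma_p(pe)$ are bounded in $C^\alpha$ uniformly over the class.

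For $f,p\in\mathcal F_s$ put

$$a=f-p,\qquad w=q_f-q_p,\qquad Gh=\Gamma_p(hq_p).$$

The linear map $G$ is uniformly bounded on $L^2$ and on $C^\alpha$. The field $fq_f-pq_p=pw+aq_f$ is divergence free, so $w=\Gamma_p(aq_f)=Ga+\Gamma_p(aw)$. Hence

$$\|w\|_2\lesssim\|a\|_2,\qquad \|w-Ga\|_2\lesssim\|a\|_\infty^2. \tag{4}$$

This already identifies the canonical gradient. Taking $g=g'=-w$ in (2) gives

$$T(f)-T(p)=\int a\psi_p+O(\|a\|_2^2).$$

Let $f_t$ be a path in $\mathcal F_s$ through $p$ that is differentiable in quadratic mean with score $\ell$. Then $(f_t-p)/t\to\ell p$ in $L^1$, and $\|f_t-p\|_2=O(t)$ because the densities are bounded. The derivative of $T$ along the path is thus $\int\psi_p\ell p$. At an interior $p$, the paths $p+th$ with $h$ smooth and of mean zero stay in the class for small $|t|$. Their scores $h/p$ are dense in $L^2_0(p)$, which contains $\psi_p$. So $\psi_p$ is the canonical gradient.

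We next fix the smoothing operators. Let $\eta:\mathbb R^d\to[0,1]$ be smooth and even, equal to one on the unit ball and zero outside the ball of radius two. For $R>0$ let $S_R$ multiply the Fourier coefficient at $\nu\in\mathbb Z^d$ by $\eta(\nu/R)$. Say that a trigonometric polynomial has degree at most $R$ if its frequencies satisfy $|\nu|\le R$. Then $S_Rh$ has degree at most $2R$. Both $S_R$ and $I-S_R$ are self-adjoint contractions of $L^2$, and $I-S_R$ annihilates polynomials of degree at most $R$.

The operator $S_R$ is convolution with a dilate of a Schwartz function that has integral one and vanishing higher moments. It is therefore uniformly bounded on $L^\infty$ and $C^\alpha$. Taylor's formula gives the first bound below for all $R>0$. Counting Fourier coefficients gives the other two for the periodic kernel $\kappa_R$ of $S_R$ when $R\ge1$:

$$\|h-S_Rh\|_\infty\lesssim R^{-s}\|h\|_{C^s},\qquad \|\kappa_R\|_\infty+\|\kappa_R\|_2^2\lesssim R^d,\qquad \|\nabla\kappa_R\|_\infty\lesssim R^{d+1}. \tag{5}$$

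The minimizing field is approximated at the same rate as the density:

$$\|q_f-S_Rq_f\|_2\lesssim R^{-s}\qquad(R>0). \tag{6}$$

To see this we use the series behind the Moulinec–Suquet iteration [9]. Let $\Pi$ be the orthogonal projection onto $\mathcal G$. It is a Fourier multiplier, so it does not increase degrees. Put $b=1-f/M$ and $\theta=1-m/M$, so that $\|b\|_\infty\le\theta<1$. From $\Pi(fq_f)=0$ we get $q_f=e+\Pi(bq_f)$, and hence $q_f=\sum_{j\ge0}(\Pi b)^je$ in $L^2$. For $j\ge1$ let $b_j$ be $S_{R/(2j)}b$, scaled down to supremum norm $\theta$ if its norm is larger. Scaling at most doubles the approximation error, so $\|b-b_j\|_\infty\lesssim(j/R)^s$. The field $(\Pi b_j)^je$ has degree at most $R$. By telescoping, it differs from $(\Pi b)^je$ by at most $j\theta^{j-1}\|b-b_j\|_\infty$ in $L^2$. Applying $I-S_R$ term by term proves (6), since $\sum_jj^{1+s}\theta^{j-1}<\infty$.

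We need (6) only for the following estimate, in which the approximation error appears squared:

$$\Big|\int a\,\big(|w|^2-|S_Rw|^2\big)\Big|\lesssim\|a\|_\infty R^{-2s}. \tag{7}$$

Put $v=w-S_Rw$, $a_0=S_{R/4}a$ and $w_0=S_{R/4}w$. The product $a_0w_0$ has degree at most $R$, so it is orthogonal to $v$. As $|w|^2-|S_Rw|^2=2v\cdot w-|v|^2$, the integral in (7) equals

$$2\int v\cdot\big(a(w-w_0)+(a-a_0)w_0\big)-\int a|v|^2.$$

By (5) and (6), each of $\|v\|_2$, $\|w-w_0\|_2$ and $\|a-a_0\|_\infty$ is $O(R^{-s})$. By (4), $\|w_0\|_2\lesssim\|a\|_\infty$. This proves (7).

## 3 Sampled energy and upper risk bound

Take an integer $1\le k\le n/4$. Let $\mu_0,\mu_1,\mu_2$ be the empirical measures of three disjoint blocks of $k$ observations, and let $\mu$ be that of the remaining $n-3k\ge k$. Put

$$J=k^{1/(4s+d)},\qquad \varepsilon=J^{-s},\qquad\text{so that}\quad J^d=k\varepsilon^4.$$

By the Arzelà–Ascoli theorem, $\mathcal F_s$ contains a finite $\varepsilon$-net for the supremum norm. Fix an ordered one, and let the pilot $p$ be its first member nearest to $S_J\mu_0$. Then

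$$\mathbb E_f\|p-f\|_\infty^8\lesssim\varepsilon^8. \tag{8}$$

Indeed, by (5), $S_J\mu_0(x)$ is an average of $k$ independent variables whose absolute values and variances are $O(J^d)$. Bernstein's inequality bounds the probability that it differs from its mean $S_Jf(x)$ by more than $\varepsilon$ by $2\exp(-ck\varepsilon^2/J^d)=2\exp(-cJ^{2s})$. The difference has Lipschitz constant $O(J^{d+1})$, and a grid of mesh $\varepsilon J^{-d-1}$ has polynomially many points in $J$. A union bound and (5) give $\|S_J\mu_0-f\|_\infty\lesssim\varepsilon$ outside an event of probability $O(\varepsilon^8)$. Since $\|p-f\|_\infty\le\min(M,\ \varepsilon+2\|S_J\mu_0-f\|_\infty)$, we obtain (8).

Use the notation $a,w,G$ of Section 2 for this pilot, and abbreviate $S=S_{J^{3/2}}$. Form two estimates of $w$,

$$Z_i=G(S_{J^2}\mu_i-p)\in\mathcal G,\qquad i=1,2.$$

They are continuous fields by (3). Define

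$$W=Z_1\cdot Z_2-SZ_1\cdot SZ_2,\qquad V=(q_p+Z_1)\cdot(q_p+Z_2)-W,\qquad \widehat T=\int V\,d\mu+\int pW.$$

Thus $V+W$ is the mixed energy density of two trial fields. Its rough part $W$ is integrated against the pilot, and the rest is averaged over the last block. We will show that, for every $s>0$ and uniformly over $\mathcal F_s$,

$$\mathbb E_f\Big|\widehat T-T(f)-\int\psi_f\,d\mu\Big|^2\lesssim\varepsilon^8+\varepsilon^2/k. \tag{9}$$

Since $q_p+Z_i=q_f+(Z_i-w)$, equation (2) gives the exact identity

$$\widehat T-T(f)-\int\psi_f\,d\mu=\int\big(V-|q_f|^2\big)(d\mu-f\,dx)+H(Z_1,Z_2), \tag{10}$$

where

$$H(y,y')=\int f\,(y-w)\cdot(y'-w)-D(y,y'),\qquad D(y,y')=\int a\,(y\cdot y'-Sy\cdot Sy').$$

Condition on the pilot and put $\delta=\varepsilon+\|a\|_\infty\lesssim1$. By (8), it is enough to show that the right side of (10) has conditional mean square $O(\delta^8+\delta^2/k)$.

The fields $Z_1,Z_2$ are now independent with common mean $z=G(S_{J^2}f-p)$. The bounds on $G$, together with (4) and (5), give

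$$\|z-w\|_2\lesssim\delta^2,\qquad \|z\|_2+\|w\|_2\lesssim\delta,\qquad \|z\|_\infty\lesssim1. \tag{11}$$

For a deterministic field $U$, the inner product $\langle Z_i-z,U\rangle$ is the centered empirical mean of the function $S_{J^2}G^*U$. Also $\mathbb E\|Z_i-z\|_2^2\lesssim\|\kappa_{J^2}\|_2^2/k\lesssim J^{2d}/k=k\varepsilon^8$. Therefore

$$\mathbb E\langle Z_i-z,U\rangle^2\lesssim\|U\|_2^2/k,\qquad \mathbb E\|Z_i\|_2^2\lesssim\delta^2+k\varepsilon^8. \tag{12}$$

We bound in turn the mean of $H(Z_1,Z_2)$, its fluctuation, and the empirical term in (10).

*The mean.* The form $D$ is symmetric, with $L^2$ norm at most $2\delta$. By (11), and by (7) with $R^{-2s}=J^{-3s}=\varepsilon^3$,

$$|H(z,z)|\le M\|z-w\|_2^2+|D(z-w,z+w)|+|D(w,w)|\lesssim\delta^4.$$

*The fluctuation.* The function $H$ is symmetric and affine in each argument. With $U(y)=f(y-w)-ay+S(aSy)$ we have

$$H(Z_1,Z_2)-H(z,z)=\langle Z_1-z,U(Z_2)\rangle+\langle Z_2-z,U(z)\rangle.$$

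Here $\|U(y)\|_2\lesssim\|y\|_2+\delta$. Apply (12), conditioning on $Z_2$ in the first term. The mean square is $O(\delta^2/k+\varepsilon^8)$.

*The empirical term.* The last block is independent of $V$, so this term has mean square at most $(M/k)\,\mathbb E\|V-|q_f|^2\|_2^2$. Now

$$V-|q_f|^2=-w\cdot(q_p+q_f)+q_p\cdot(Z_1+Z_2)+SZ_1\cdot SZ_2.$$

The first two summands have expected squared norm $O(\delta^2+k\varepsilon^8)$ by (11) and (12). For the third, take $U=\kappa_{J^{3/2}}(x-\cdot)\,e_j$ in (12). This gives $\mathbb E|SZ_i(x)-Sz(x)|^2\lesssim J^{3d/2}/k=k^{1/2}\varepsilon^6$ at every $x$. By independence and (11),

$$\mathbb E\|SZ_1\cdot SZ_2\|_2^2\lesssim\int\big(|Sz|^2+k^{1/2}\varepsilon^6\big)^2\lesssim\delta^2+k\varepsilon^{12}.$$

So the empirical term also has mean square $O(\delta^2/k+\varepsilon^8)$, and (9) follows.

It remains to choose $k$. The functions $\psi_f$ are uniformly bounded and centered under $f$. With $k=\lfloor n/4\rfloor$, inequality (9) gives root mean squared error $O(n^{-1/2}+n^{-4s/(4s+d)})$. This is the upper bound in (a).

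When $s>d/4$, the right side of (9) is $O(k^{-1-c})$ for some $c>0$. We can then spend a vanishing fraction of the sample on the first three blocks, as in [1]. With $k=\lfloor n/\log n\rfloor$ the right side of (9) is $o(1/n)$. Moreover,

$$\mathbb E_f\Big|\int\psi_f\,d\mu-\frac1n\sum_{i=1}^n\psi_f(X_i)\Big|^2=\Big(\frac1{n-3k}-\frac1n\Big)\operatorname{Var}_f\psi_f=o(1/n)$$

uniformly in $f$. Summing over the eigenvectors of $C$ gives the expansion in (b), and the central limit theorem gives the normal limit. The canonical gradient was found in Section 2, so (b) is proved.

## 4 Laplacian bumps and lower bounds for all contrasts

Take $p=1$, so that $q_p=e$, and let $f=1+a\in\mathcal F_s$ with $a=\Delta u$ for a smooth periodic $u$. The linearized field is then explicit: $g=Ga=-\nabla\partial_eu$. Testing $\operatorname{div}(g+ae)=0$ against $g$ gives $\int ae\cdot g=-\|g\|_2^2$. Both $a$ and $g$ have mean zero, so (2) and (4) yield

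$$T(f)=\int(1+a)|e+g|^2+O(\|a\|_\infty^4)=T(1)-\|\nabla\partial_eu\|_2^2+O(\|a\|_\infty^3).$$

Integrate by parts and sum over the eigenvectors of $C$ to obtain

$$T_C(1+\Delta u)-T_C(1)=-\int u\,\mathcal Lu+O(\|\Delta u\|_\infty^3),\qquad \mathcal L=\Delta\sum_{i,j}C_{ij}\partial_i\partial_j. \tag{13}$$

The operator $\mathcal L$ is local. Bumps with disjoint supports therefore do not interact at this order, much like neutral inclusions in a composite [8, Chapter 7].

There is a real $\zeta\in C_c^\infty((0,1)^d)$ with $\int\zeta\mathcal L\zeta\ne0$. Otherwise polarization would show that the symmetric operator $\mathcal L$ annihilates every such function. But a function equal to $(e\cdot x)^4$ near a point has $\mathcal L\zeta=24\,e^\top Ce$ there, which is nonzero for a suitable unit vector $e$. Statements (a) and (c) are unchanged when $C$ is replaced by $-C$, so we may assume $\int\zeta\mathcal L\zeta<0$.

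For an integer $N\ge1$ and signs $\omega_j=\pm1$ indexed by $j\in\{0,\dots,N-1\}^d$, set

$$u_\omega(x)=\rho N^{-s-2}\sum_j\omega_j\zeta(Nx-j),\qquad f_\omega=1+\Delta u_\omega.$$

Each $f_\omega$ has integral one. The supports are disjoint, so the derivatives of $f_\omega-1$ of order $l$ are $O(\rho N^{l-s})$. Interpolating between consecutive orders gives $\|f_\omega-1\|_{C^s}\lesssim\rho$. The main term in (13) is exactly $\rho^2N^{-2s}|\int\zeta\mathcal L\zeta|$, and the error is $O(\rho^3N^{-3s})$. Hence we can fix $\rho>0$ so small that, for some $c_0>0$ and all $N$ and $\omega$,

$$f_\omega\in\mathcal F_s,\qquad T_C(f_\omega)-T_C(1)\ge c_0N^{-2s}. \tag{14}$$

We now use the standard mixture over signs, as in [3, 12]. Let $\mathsf P$ be the law of the sample under the density $1$, and let $\mathsf Q$ be the average of its laws under the $f_\omega$. We have $\int f_\omega f_{\omega'}=1+\beta\sum_j\omega_j\omega_j'$ with $\beta=\rho^2\|\Delta\zeta\|_2^2N^{-2s-d}$. Averaging over independent sign vectors,

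$$1+\chi^2(\mathsf Q,\mathsf P)=\mathbb E\Big(1+\beta\sum_j\omega_j\omega_j'\Big)^n\le\cosh(n\beta)^{N^d}\le\exp(c_1n^2N^{-4s-d}).$$

For $0<\tau\le1$ take $N=\lceil(n/\tau)^{2/(4s+d)}\rceil$. Since $2\,\mathrm{TV}\le\sqrt{\chi^2}$, there are $c_2,c_3>0$, independent of $n$ and $\tau$, with

$$\mathrm{TV}(\mathsf Q,\mathsf P)\le c_2\tau,\qquad \min_\omega T_C(f_\omega)-T_C(1)\ge c_3(\tau/n)^{4s/(4s+d)}. \tag{15}$$

Suppose that a sample law and a mixture of sample laws are within total variation $1/2$, and that the contrast is larger by at least $\gamma$ throughout the mixture. Then any estimator errs by at least $\gamma/2$ with probability at least $1/4$ under one of the densities involved. Its worst root mean squared error is therefore at least $\gamma/4$. With a small fixed $\tau$, (15) gives a lower bound of order $n^{-4s/(4s+d)}$.

For the order $n^{-1/2}$, let $f_*$ be one of the densities in (14) with $N=1$. The segment from $1$ to $f_*$ lies in the convex set $\mathcal F_s$. Divide it into $\lceil A\sqrt n\rceil$ equal steps. Along some step $T_C$ increases by at least $c_0/\lceil A\sqrt n\rceil$. The sample laws at the two ends of that step have chi-square divergence at most $\exp(\|f_*-1\|_2^2/(mA^2))-1$, which is below one for a large fixed $A$. The preceding paragraph applies, and (a) is proved.

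Finally let $s=d/4$, and suppose that estimators and scales as in (c) exist. Fix $\tau$. For large $n$ all the $f_\omega$ lie within $r$ of $1$, and the gap in (15) is at least $c_3\sqrt{\tau/n}$. The event $\{\widehat T_n\le T_C(1)\}$ has $\mathsf P$-probability tending to $1/2$. Under $f_\omega$ it forces the normalized error to be at most $-c_3\sqrt\tau/M_0$, whatever the value of $\sigma_n\in(0,M_0]$. Its $\mathsf Q$-probability is thus at most $\Phi(-c_3\sqrt\tau/M_0)+o(1)$. By (15),

$$\tfrac12-\Phi(-c_3\sqrt\tau/M_0)\le c_2\tau.$$

The left side is of order $\sqrt\tau$ as $\tau\to0$, which is a contradiction. This proves (c) and completes the proof of Theorem 1.
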